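\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{setting}{Learning problem}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bt}{\mathbf t}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\hY}{\widehat Y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}

\title{Eigenvalues of the Hessian on Gaussian Mixtures:\\ The Spectrum After Symmetry Is Broken}
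\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arjevani recently used symmetry to find the multiplicities and orders of magnitude of the Hessian eigenvalues of a three-layer ReLU network at a Bayes-optimal minimum, for a mixture of $k$ Gaussians with orthonormal centers. We determine the spectrum without symmetry, at any depth $L\ge3$ and in any input dimension.

For arbitrary centers of equal norm, with Gram matrix $G$, the top $2k-1$ eigenvalues lie within $O(\|G\|/k)$ of three explicit positive numbers. All others are $O(\|G\|/k)$, and this bound is optimal. For incoherent centers, including random ones, we compute every eigenvalue up to $o(1/k)$. Each of the two multiple outliers splits into a reflected and rescaled copy of the spectrum of $G$. For random centers the bulk is not a small perturbation of the symmetric one: it contains Marchenko--Pastur bands whose width is comparable to their location.
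\end{abstract}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llp{0.24\textwidth}p{0.36\textwidth}@{}}
\toprule
scale & number & orthonormal centers & random centers\\
\midrule
$0$ & $4(L-2)k^2+4k$ & exact & exact, almost surely\\[2pt]
$\Theta(1/k)$ & $4k^2-6k+1$ & eight explicit values, divided by $k$ & two Marchenko--Pastur bands and two atoms, each of limiting mass $1/4$, and an explicit remainder of vanishing mass\\[2pt]
$\Theta(1)$ & $2k-1$ & limits $\lambda_\pm$ ($k-1$ times each) and $\lambda_0$ & the same limits; the multiplets have width $(4\beta_\pm+o(1))/k$\\
\bottomrule
\end{tabular}
\caption{The Hessian spectrum for $k$ classes in dimension $k$, as $k\to\infty$. For three layers and unit centers, $\lambda_+\approx0.565$, $\lambda_0\approx0.085$, $\lambda_-\approx0.072$ and $\beta_+\approx0.68$.}
\label{tab:lead}
\end{table}

The Hessian of a trained classifier typically has very many small eigenvalues and a few large ones, and the number of large ones grows with the number of classes \cite{sagun16,sagun17,papyan20}. Arjevani \cite{arjevani26} proposed symmetry breaking (SB) as the cause. In his leading example, a Gaussian mixture with random centers is replaced by a reference mixture with orthonormal centers, whose spectrum is organized by the symmetric group. His theorem concerns this reference. The return to random centers is illustrated numerically and left to perturbation theory.

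Here we analyze the original configuration directly. The results, summarized in Table~\ref{tab:lead}, confirm the proposed picture for the kernel and the outliers, and give the law by which the outliers split. They also show that much of the bulk moves by an amount comparable to its own size.

\section{Introduction}
We first describe the setting and what is known about it, and then outline the results and the argument.

\subsection{Phenomenology}
\begin{setting}[Mixture of Gaussians]
Fix $\rho>0$ and unit vectors $c_1,\dots,c_k\in\RR^d$, with $k\ge2$. The label $Y$ is uniform on $[k]$, and $X\mid Y=i\sim\mathcal N(\rho c_i,I_d)$. The objective $\mathcal L$ is the expected cross-entropy.
\end{setting}
Let $C\in\RR^{k\times d}$ have rows $c_i^\top$, and put
\[
z=Cx,\qquad G=CC^\top,\qquad \kappa=\|G\|\in[1,k].
\]
For $L\ge3$, consider the ReLU network $N(x;W)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x))$ with hidden width $2k$. It has $2kd+(4L-6)k^2$ parameters. Let $W^\star$ be given by
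\begin{equation}\label{eq:Wstar}
W_1=\rho\,C\otimes\begin{pmatrix}1\\-1\end{pmatrix},\qquad
W_l=I_k\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\quad(1<l<L),\qquad
W_L=I_k\otimes\begin{pmatrix}1&-1\end{pmatrix}.
\end{equation}
Then $N(x;W^\star)=\rho z$ is the Bayes logit, so $W^\star$ is a global minimum. We write $H$ for the Hessian of $\mathcal L$ at $W^\star$ (see Proposition~\ref{prop:gn}) and $h_1\ge h_2\ge\cdots$ for its eigenvalues.

The theorem we improve is that of \cite[Section~4.6 and Figure~1]{arjevani26}. It takes $L=3$, $\rho=1$, $d=k\ge4$ and $C=I_k$. It states that $H$ has $4k^2+4k$ zero eigenvalues, $4k^2-6k+1$ positive eigenvalues of size $O(1/k)$, and $2k-1$ eigenvalues of size $\Theta(1)$, and it lists the multiplicities forced by $S_k$. The accompanying experiment shows an eigenvalue of multiplicity $k-1$ splitting when the centers are random.

\subsection{Previous attempts to determine the spectrum}
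\paragraph{Symmetry.}
Representation theory gives detailed spectra at symmetric critical points \cite{af20,arjevani26}. It is less clear how far these spectra extend. For uniformly random centers with $d=k$ we have $\|C\|\to2$, so every orthogonal matrix is at operator distance at least $1-o(1)$ from $C$.

\paragraph{Class means and solvable models.}
Papyan \cite{papyan20} attributes outliers to class means of gradients. The role of the positive mean of ReLU activations is studied in \cite{karakida21,kuhn26}, and \cite{kuhn26} also separates the ReLU into its linear and absolute-value parts. Our decomposition of the Hessian builds on these ideas. Explicit spectra are known for unconstrained features models \cite{garrod24} and for linear networks \cite{deng26,singh26}.

\paragraph{Random matrix theory.}
The bulk and outliers of empirical Hessians are known for generalized linear models \cite{liao21}, and for shallow models on Gaussian mixtures with a fixed number of classes \cite{benarous25}. Dong et al.\ \cite{dong25} let the number of classes grow. For linear and one-hidden-layer models at initialization, they show that individual off-diagonal blocks become negligible in Frobenius norm. Lemma~\ref{lem:decouple} below is a related statement in operator norm, which is the norm needed to control every eigenvalue.

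For the minimum \eqref{eq:Wstar}, these works leave three gaps.

\smallskip\noindent\textbf{$\bullet$ Asymmetric data.} The kernel dimension and the outlier count are established only for orthonormal centers.

\smallskip\noindent\textbf{$\bullet$ Values.} Even at the reference, only orders of magnitude are given, and for the bulk only an upper bound.

\smallskip\noindent\textbf{$\bullet$ Splitting.} The width and shape of the clusters produced by SB are not determined.

\subsection{Overview: the spectrum without symmetry}
We refine the label $Y$ by recording which of the two hidden units of class $Y$ is active. This gives $2k$ \emph{cells}. The Hessian form is then the expected conditional variance, given $X$, of a function that is linear in $(x,|z|)$ on each cell.

The average of the activations is almost constant, so it contributes one large eigenvalue per cell. One of these is lost to the common shift of the logits, and $2k-1$ remain. The other features have mean zero and are Lipschitz. They contribute at the scale $1/k$ of the probability of a cell. At that scale the classes decouple, and each is described by a rank-four perturbation of a single explicit matrix.

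Section~\ref{sec:methods} sets up this decomposition. Section~\ref{sec:spectra} determines the kernel (Theorem~\ref{thm:kernel}), the outliers for arbitrary centers (Theorem~\ref{thm:outliers}), and all eigenvalues for incoherent centers (Theorem~\ref{thm:main}). It then treats orthonormal and random centers. The supporting estimates are proved in Section~\ref{sec:proofs}.

\section{Concepts and Methods}\label{sec:methods}
Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $L$ and $\rho$, and also on $\kappa_0$ wherever $\kappa\le\kappa_0$ is assumed. A norm without a subscript is a Hilbert space norm or an operator norm. We write $\gamma=\mathcal N(0,I_d)$ and $\|\cdot\|_p$ for the norm of $L^p(\gamma)$. The vector $|z|$ is taken coordinatewise, $\circ$ is the entrywise product, and $\Phi$ is the standard normal distribution function.

\subsection{Cells and the Gauss--Newton form}
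Let $\Omega=[k]\times\{+,-\}$, with typical element $\omega=(i,s)$, and let $\hY=(Y,\sgn z_Y)$. Define
\[
\ell_s(t)=e^{\rho t-\rho^2/2}\,1_{st>0},\qquad \ell_\omega=\ell_s(z_i),\qquad q_s=\Phi(s\rho),\qquad \xi_\omega=\ell_\omega-q_s,\qquad Z=\frac1k\sum_\omega\ell_\omega .
\]
Then $\PP(\hY=\omega,\,X\in dx)=k^{-1}\ell_\omega\,\gamma(dx)$. Hence cell $\omega$ has probability $q_s/k$, and $X$ has density $Z$ with respect to $\gamma$. Conditional expectation given $X$ is the orthogonal projection $\cE$ of $L^2(X,Y)$ given by
\begin{equation}\label{eq:cond}
\cE\bigl[f_{\hY}(X)\bigr]=\frac1{kZ}\sum_\omega\ell_\omega f_\omega .
\end{equation}
Write $\EE_\omega$ for expectation given $\hY=\omega$. Under this law, $z_i$ is distributed as $\zeta_s$, an $\mathcal N(\rho,1)$ variable conditioned to have sign $s$. The component of $X$ orthogonal to $c_i$ is an independent standard Gaussian. Integration by parts gives
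\[
\mu_s:=\EE\zeta_s=\rho+s\Phi'(\rho)/q_s,\qquad \EE\zeta_s^2=1+\rho\mu_s,\qquad \tau_s^2:=\Var\zeta_s=1+\rho\mu_s-\mu_s^2 .
\]
Let $\phi(x)=(x,|z|)\in\RR^{d+k}$. For $a=(a_\omega)\in(\RR^{d+k})^\Omega$, set
\[
f_a=\langle a_{\hY},\phi(X)\rangle,\qquad Ja=(1-\cE)f_a .
\]
Finally, define the $2\times2$ matrix $A=\frac{\rho^2}{2}\bigl((L-2)I_2+\one\one^\top\bigr)\succ0$.

\begin{proposition}\label{prop:gn}
There is a surjective linear map $P:\delta W\mapsto a$ such that
\[
\mathcal L(W^\star+\delta W)=\mathcal L(W^\star)+\tfrac12\|JP\,\delta W\|^2+o(\|\delta W\|^2)
\]
and $PP^*=I_k\otimes M$, where $M=(I_{2d}+A\otimes C^\top C)\oplus(A\otimes I_k)$.
\end{proposition}
We take this expansion as the definition of $H=P^*J^*JP$. It is the Gauss--Newton matrix used in \cite{arjevani26}, and it equals the classical Hessian whenever the latter exists. Its positive eigenvalues are those of
\[
K=J(I_k\otimes M)J^* .
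\]

\begin{proof}
In every hidden layer, unit $(i,s)$ has preactivation $s\rho z_i$. All hidden layers therefore have the same activation vector $\mathsf r=(\rho\,\sigma(sz_j))_{j,s}$. If no $z_j$ vanishes, then $N(x;\cdot)$ is a polynomial near $W^\star$. With $s=\sgn z_i$ and brackets denoting rows,
\begin{equation}\label{eq:dN}
d_WN_i[\delta W]=s\langle\delta W_1[i,s],x\rangle+s\sum_{l=2}^{L-1}\langle\delta W_l[i,s],\mathsf r\rangle+\langle\delta W_L[i],\mathsf r\rangle .
\end{equation}
For $b\in\RR^\Omega$, use the orthonormal coordinates $b^\pm_j=(b_{j,+}\pm b_{j,-})/\sqrt2$. Then
\[
\langle b,\mathsf r\rangle=\tfrac{\rho}{\sqrt2}\,\bigl\langle(C^\top b^-,b^+),\phi(x)\bigr\rangle .
\]
So \eqref{eq:dN} has the form $\langle a_{i,s},\phi(x)\rangle$, and this defines $P$. Different classes use disjoint parameters. Within a class, the two signs share only the row $\delta W_L[i]$. This gives $PP^*=I_k\otimes M\succ0$.

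Let $\delta N=N(\cdot\,;W^\star+\delta W)-N(\cdot\,;W^\star)$. For $\|\delta W\|\le1$, the ratio $\|\delta N(x)\|/(\|x\|\|\delta W\|)$ is bounded. Dominated convergence gives $\delta N=d_WN[\delta W]+o(\|\delta W\|)$ in $L^2$. Now expand the loss in the logits. The linear term has mean zero, because $\operatorname{softmax}(\rho z)$ is the posterior. The quadratic term has mean $\frac12\EE\Var(\delta N_Y\mid X)$, and the remainder is cubic in $\delta N$.
\end{proof}

\subsection{The mean activation and its complement}
Let $m=\sqrt{2/\pi}$ and $\eta=1-2/\pi$ be the mean and variance of $|z_j|$ under $\gamma$. Let $\Pi$ be the projection of $\RR^k$ onto $\one^\perp$, and put
\[
V=\RR^d\oplus\one^\perp,\qquad n=\dim V=d+k-1,\qquad \psi=(x,\Pi|z|),\qquad \chi=\frac1{mk}\sum_j|z_j| .
\]
Thus $\phi=m\sqrt k\,\chi\,\phi_0+\psi$ with $\phi_0=(0,\one/\sqrt k)$. We have $\EE_\gamma\chi=1$ and $\EE_\gamma\psi=0$. Correspondingly $M=A\oplus M_1$, where $M_1$ acts on $\RR^2\otimes V$.

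With $D=\diag(q_+,q_-)$ and $\sqrt q=(\sqrt{q_+},\sqrt{q_-})^\top$, define
\[
\Lambda=m^2D^{1/2}AD^{1/2}=\frac{\rho^2}{\pi}\Bigl((L-2)D+\sqrt q\sqrt q^{\top}\Bigr).
\]
Let $v_\pm$ be its unit eigenvectors, and let $v_0=(\sqrt{q_-},-\sqrt{q_+})^\top$. The numbers $\lambda_\nu=v_\nu^\top\Lambda v_\nu$, for $\nu\in\{+,0,-\}$, are
\begin{equation}\label{eq:lambdas}
\lambda_\pm=\frac{\rho^2}{2\pi}\Bigl(L-1\pm\sqrt{(L-1)^2-4L(L-2)q_+q_-}\Bigr),\qquad
\lambda_0=\frac{2\rho^2}{\pi}(L-2)q_+q_- .
\end{equation}
Since $q_+\ne q_-$, the vector $v_0$ is not an eigenvector. Hence $0<\lambda_-<\lambda_0<\lambda_+$.

Define an isometry $U:\RR^\Omega\to L^2(X,Y)$ by $U\bt=\sqrt{k/q_s}\,\bt_\omega$ on cell $\omega$. Then $UU^*$ is conditional expectation given $\hY$. The unit vector $\iota=k^{-1/2}\one\otimes\sqrt q$ satisfies $U\iota=1$. Let $\Gamma$ be the projection onto $\iota^\perp$, and set
\[
F=\chi\,(1-\cE)U,\qquad J_1=J|_{V^\Omega}.
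\]
Note that $F\iota=0$. If $a_\omega=\bt_\omega\phi_0$, then $Ja=mF(I_k\otimes D^{1/2})\bt$. Therefore
\begin{equation}\label{eq:split}
K=K_0+K_1,\qquad K_0=F(I_k\otimes\Lambda)F^*,\qquad K_1=J_1(I_k\otimes M_1)J_1^* .
\end{equation}
Let $\cR$ be the range of $F$. Define $\Delta$ on $\iota^\perp$ by $F^*F=I+\Delta/k$.

\begin{lemma}\label{lem:coarse}
For all centers,
\[
\|J_1\|^2+\|K_1\|\lesssim\kappa/k,\qquad \|\Delta\|\lesssim\kappa,\qquad \|F-U\Gamma\|\lesssim\sqrt{\kappa/k}.
\]
\end{lemma}
In particular, if $\kappa/k$ is small enough, then $\widetilde U=F(I+\Delta/k)^{-1/2}$ is an isometry from $\iota^\perp$ onto $\cR$. Writing $\Pi_\cR$ for the projection onto $\cR$, we then have
\begin{equation}\label{eq:range}
\dim\cR=2k-1,\qquad K_0\succeq\tfrac12\lambda_-\Pi_\cR,\qquad
\|\widetilde U-U|_{\iota^\perp}\|+\|\Pi_\cR-U\Gamma U^*\|\lesssim\sqrt{\kappa/k}.
\end{equation}

\subsection{Decoupling and incoherence}
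Assume now that $\kappa\le\kappa_0$. For $a\in V^\Omega$, let $\bar a=\EE a_{\hY}$ and $a^\circ_\omega=a_\omega-\bar a$. Then $\|\bar a\|\le\|a\|/\sqrt k$ and $\|a^\circ\|\lesssim\|a\|$. The next lemma says that the softmax couples the classes only through averages. Its error should be compared with $\|J_1\|\lesssim k^{-1/2}$.

\begin{lemma}[Decoupling]\label{lem:decouple}
For $a\in V^\Omega$, we have $\|J_1a-(f_{a^\circ}-\EE f_{a^\circ})\|\lesssim k^{-5/8}\|a\|$.
\end{lemma}

To make the moments on each cell explicit, put $\alpha=\frac1k\sum_{i\ne j}G_{ij}^2$ and
\begin{equation}\label{eq:eps}
\varepsilon=k^{-1/8}+\max_{i\ne j}|G_{ij}|^{1/2}+\max_i\Bigl|\sum_{j\ne i}G_{ij}^2-\alpha\Bigr|+\Bigl\|G\circ G-I-\frac\alpha k\one\one^\top\Bigr\| .
\end{equation}
We call the centers \emph{incoherent} when $\varepsilon$ is small. This does not require $G$ to be close to $I$. We will see that $\varepsilon\lesssim k^{-1/8}$ for both orthonormal and random centers.

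With $\hat e_i=\Pi e_i/\|\Pi e_i\|$, define operators on $V$ by
\[
S=I_d\oplus\eta\Pi,\qquad
S_{i,s}=\Bigl[(I_d-c_ic_i^\top)\oplus\eta(\Pi-\hat e_i\hat e_i^\top)\Bigr]+\tau_s^2\,(c_i,s\hat e_i)(c_i,s\hat e_i)^\top .
\]
Define also $g=(\sqrt{q_s}\,\mu_s)_s\in\RR^2$ and the $2\times2$ matrices
\[
R=\diag\Bigl(\frac{2|\mu_s|}{m}+\frac\pi2-3+\alpha\bigl(\rho\mu_s+\tfrac12\bigr)\Bigr)_s,\qquad
Q=\diag\Bigl(\frac{e^{\rho^2}\Phi(2s\rho)}{q_s}\Bigr)_s-\sqrt q\sqrt q^\top .
\]

\begin{lemma}[Moments]\label{lem:moments}
Uniformly in $\omega=(i,s)$,
\[
\EE_\omega\psi=\psi_\omega+O(\varepsilon),\quad\text{where }\psi_\omega=\bigl(\mu_sc_i,\,(|\mu_s|-m)\hat e_i\bigr),\qquad \Cov_\omega\psi=S_\omega+O(\varepsilon).
\]
Moreover,
\begin{equation}\label{eq:Delta}
\Delta=\Gamma\Bigl[I_k\otimes(R-Q)-\Bigl(G-I+\frac{\alpha\rho^2}{2k}\one\one^\top\Bigr)\otimes gg^\top\Bigr]\Gamma+O(\varepsilon).
\end{equation}
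\end{lemma}

\section{Spectral Analysis}\label{sec:spectra}
Lists of eigenvalues are counted with multiplicity, sorted in decreasing order, and continued by zeros. Two lists \emph{agree up to $\delta$} if corresponding terms differ by at most $\delta$. We write $\uplus$ for the union of lists. Adding the same list to both sides preserves agreement.

\subsection{The kernel}
\begin{theorem}\label{thm:kernel}
For all centers, $\rank H\le(2k-1)n-1$. Equality holds if no two centers are parallel and $\rank C\ge3$. In that case
\[
\dim\ker H=4(L-2)k^2+3k+d .
\]
\end{theorem}
\begin{proof}
Since $P$ is onto, $\rank H=2k(d+k)-\dim\ker J$. The kernel of $J$ contains all $a$ of the form
\begin{equation}\label{eq:ker}
a_{i,s}=b+t_{i,s}\,(c_i,-se_i),\qquad b\in\RR^{d+k},\quad t_{i,s}\in\RR .
\end{equation}
These form a space of dimension $d+3k$, which gives the inequality.

Conversely, assume the two conditions and let $Ja=0$. All posterior probabilities are positive. So the $k$ functions $\langle a_{i,\sgn z_i},\phi(x)\rangle$ coincide off the hyperplanes $c_j^\perp$. Call this common function $f$, and write $a_{i,s}=(u_{i,s},w_{i,s})$. A point of $c_j^\perp$ is \emph{generic} if it lies on no other hyperplane. At such a point $\nabla f$ jumps by $2w_{i,\sgn z_i}(j)\,c_j$, for every $i\ne j$.

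Choose $i,i'$ with $c_i,c_{i'},c_j$ independent. All four sign patterns of $(z_i,z_{i'})$ occur at generic points of $c_j^\perp$. The jump depends only on $\sgn z_i$, and also only on $\sgn z_{i'}$, so it is a constant $2w(j)c_j$. Hence $f-\langle w,|z|\rangle$ has the same gradient in adjacent chambers and is linear. That is, $f=\langle b,\phi\rangle$ for some $b$.

Now $\langle a_{i,s}-b,\phi\rangle$ vanishes on the half-space $sz_i>0$. For $j\ne i$, this half-space contains generic points of $c_j^\perp$, so the coefficient of $|z_j|$ is zero. What remains is a multiple of $(c_i,-se_i)$, and $a$ has the form \eqref{eq:ker}. Subtracting the rank from the number of parameters gives the last formula.
\end{proof}

\subsection{Arbitrary centers: the outliers}
\begin{theorem}\label{thm:outliers}
For all $k$, all $d$ and all centers, the spectrum of $H$ agrees up to $O(\kappa/k)$ with
\[
\underbrace{\lambda_+,\dots,\lambda_+}_{k-1},\ \lambda_0,\ \underbrace{\lambda_-,\dots,\lambda_-}_{k-1},\ 0,\ 0,\ \dots
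\]
The rate is optimal: there is $\delta_0=\delta_0(L,\rho)>0$ such that $h_{2k}\asymp\kappa/k$ whenever $\kappa\le\delta_0k$.
\end{theorem}
Thus, whenever $\kappa=o(k)$, exactly $2k-1$ eigenvalues stay away from zero, and their limits \eqref{eq:lambdas} do not depend on the centers. For independent uniform centers, $\EE\kappa^2\le\EE\|G\|_F^2\le k+k^2/d$. So the conclusion holds in probability as $k,d\to\infty$, at any relative rate.

\begin{proof}
Write $\mathbf\Lambda=I_k\otimes\Lambda$. The positive eigenvalues of $K_0$ are those of $\mathbf\Lambda^{1/2}F^*F\mathbf\Lambda^{1/2}$. By Lemma~\ref{lem:coarse}, this matrix is $\mathbf\Lambda^{1/2}\Gamma\mathbf\Lambda^{1/2}+O(\kappa/k)$. The main term has the same spectrum as $\Gamma\mathbf\Lambda\Gamma$. The latter has eigenvalue $\lambda_\nu$ on
\begin{equation}\label{eq:spaces}
\mathcal V_\pm=\one^\perp\otimes v_\pm,\qquad \mathcal V_0=\RR\one\otimes v_0,
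\end{equation}
and these three spaces span $\iota^\perp$. Since $\|K_1\|\lesssim\kappa/k$, Weyl's inequality proves the first claim.

For the lower bound on $h_{2k}$, let $w$ be a unit top eigenvector of $C^\top C$. Put $\omega=(1,+)$,
\[
f=\sqrt k\,1_{\hY=\omega}\langle w,X\rangle,\qquad u=(1-\cE)f .
\]
Since $A\otimes C^\top C\succeq\frac{\rho^2\kappa}{2}I_2\otimes ww^\top$, we have $K_1\succeq\frac{\rho^2\kappa}{2k}uu^*$. Also $\|u\|\le\|f\|\lesssim1$, and
\[
\|(1-UU^*)f\|^2=q_+\Var_\omega\langle w,X\rangle\ge q_+\min(1,\tau_+^2).
\]
By \eqref{eq:cond} and the bound on $1/Z$ in \eqref{eq:conc} below, $\|\cE f\|^2=k^{-1}\EE_\gamma[\ell_\omega^2\langle w,x\rangle^2/Z]\lesssim1/k$. With \eqref{eq:range}, these estimates give $\operatorname{dist}(u,\cR)\gtrsim1$ once $\kappa/k$ is small.

The operator $\Pi_\cR+uu^*$ then has rank $2k$. A $2\times2$ computation shows that its positive eigenvalues are at least $\operatorname{dist}(u,\cR)^2/(1+\|u\|^2)\gtrsim1$. Finally, $K$ dominates a constant multiple of $\frac\kappa k(\Pi_\cR+uu^*)$.
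\end{proof}

\subsection{Incoherent centers: every eigenvalue}
The outliers are described by the $2\times2$ matrix
\[
T_{ss'}=\sqrt{q_sq_{s'}}\Bigl[\delta_{ss'}\mu_s^2+A_{ss'}\bigl((1+\alpha)\mu_s\mu_{s'}+(|\mu_s|-m)(|\mu_{s'}|-m)\bigr)\Bigr]
\]
and the constants
\[
\theta_\nu=v_\nu^\top\bigl(T+\lambda_\nu(R-Q)\bigr)v_\nu,\qquad \beta_\nu=\lambda_\nu\langle g,v_\nu\rangle^2 .
\]
All three $\beta_\nu$ are positive. For $\nu\in\{0,-\}$, this holds because each of $g$ and $v_\nu$ has entries of opposite signs. For $\nu=+$, the eigenvalue equation gives $v_+=(\sqrt{q_s}\,w_s)_s$ with $w_+>w_->0$, up to sign. Hence $\langle g,v_+\rangle>w_-\sum_sq_s\mu_s=\rho w_->0$.

The bulk is described by the following operators on $\RR^2\otimes V$, where $q=(q_+,q_-)^\top$ and $1\le i\le k$:
\begin{gather*}
B=M_1^{1/2}(D\otimes S)M_1^{1/2},\qquad
B_0=M_1^{1/2}\bigl((D-qq^\top)\otimes S\bigr)M_1^{1/2},\\
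B_i=M_1^{1/2}(q_+S_{i,+}\oplus q_-S_{i,-})M_1^{1/2}.
\end{gather*}
Each $B_i-B$ has rank at most four. The spectra of $B$ and $B_0$ are explicit. Let $b_+(t)\ge b_-(t)$ be the eigenvalues of $D+\frac\pi2t\Lambda$, and put
\[
b_0(t)=2q_+q_-+\tfrac\pi2t\lambda_0,\qquad \hat\lambda_\nu=(\tfrac\pi2-1)\lambda_\nu .
\]
Diagonalize $C^\top C$, and note that $D-qq^\top=D^{1/2}v_0v_0^\top D^{1/2}$. As $t$ runs over the $d$ eigenvalues of $C^\top C$, the positive eigenvalues are
\begin{equation}\label{eq:specB}
B:\quad b_\pm(t)\ \text{ and }\ \hat\lambda_\pm\ (k-1\text{ times each});\qquad
B_0:\quad b_0(t)\ \text{ and }\ \hat\lambda_0\ (k-1\text{ times}).
\end{equation}

\begin{theorem}\label{thm:main}
Assume $\kappa\le\kappa_0$. Let $t_1,\dots,t_{k-1}$ be the eigenvalues of the compression of $G$ to $\one^\perp$, and let $t_0=\frac1k\one^\top G\one+\frac12\alpha\rho^2$.
\begin{enumerate}
\item[(i)] The outliers $h_1,\dots,h_{2k-1}$ agree up to $O(\varepsilon/k)$ with
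\[
\lambda_\pm+\frac{\theta_\pm+\beta_\pm(1-t_j)}{k}\quad(1\le j\le k-1),\qquad \lambda_0+\frac{\theta_0+\beta_0(1-t_0)}{k}.
\]
\item[(ii)] The lists $(kh_j)_{j\ge2k}\uplus\spec B$ and $\biguplus_{i=0}^k\spec B_i$ agree up to $O(\varepsilon)$.
\item[(iii)] There is $\varepsilon_0=\varepsilon_0(L,\rho,\kappa_0)>0$ such that, if $\varepsilon\le\varepsilon_0$, exactly $(2k-1)n-2k$ of the eigenvalues $h_j$ with $j\ge2k$ are positive, and all of these are $\asymp1/k$.
\end{enumerate}
\end{theorem}

The proof uses a quadratic perturbation bound.
\begin{fact}[\cite{mathias98,lili05}]\label{fact:gap}
Suppose that the two diagonal blocks of a symmetric matrix have spectra at distance $\delta>0$, and let $E$ be the off-diagonal block. Replacing $E$ by zero changes each ordered eigenvalue by at most $\|E\|^2/\delta$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $k$ is large, since otherwise $\varepsilon\gtrsim1$ and all quantities involved are bounded. Decompose the finite-rank operator $K$ along $\cR\oplus\cR^\perp$. By \eqref{eq:range}, the first diagonal block is bounded below by a positive constant. The other blocks come from $K_1$ and are $O(1/k)$. By Fact~\ref{fact:gap}, up to $O(k^{-2})$, the outliers are the eigenvalues of $\widetilde U^*K\widetilde U$, and the remaining eigenvalues are those of $(1-\Pi_\cR)K_1(1-\Pi_\cR)$.

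\smallskip\noindent\emph{Item (i).}
Let $\mathbf\Lambda'=\Gamma\mathbf\Lambda\Gamma$. By \eqref{eq:split} and \eqref{eq:range}, on $\iota^\perp$,
\begin{align*}
\widetilde U^*K\widetilde U&=(I+\Delta/k)^{1/2}\mathbf\Lambda'(I+\Delta/k)^{1/2}+\widetilde U^*K_1\widetilde U\\
&=\mathbf\Lambda'+\frac{\Delta\mathbf\Lambda'+\mathbf\Lambda'\Delta}{2k}+\Gamma U^*K_1U\Gamma+O(k^{-3/2}).
\end{align*}
We compute the third term. We have $(U^*f)_\omega=\sqrt{q_s/k}\,\EE_\omega f$, and $\Gamma U^*$ annihilates constants. Lemmas~\ref{lem:decouple} and~\ref{lem:moments} therefore give
\[
\sqrt k\,\Gamma U^*J_1a=\Gamma\bigl(\sqrt{q_s}\,\langle a_\omega-\bar a,\psi_\omega\rangle\bigr)_\omega+O(\varepsilon\|a\|).
\]
Observe that
\begin{equation}\label{eq:bessel}
\sum_ic_ic_i^\top\preceq\kappa I,\qquad \sum_i\hat e_i\hat e_i^\top\preceq2\Pi .
\end{equation}
So $\sum_\omega\langle\bar a,\psi_\omega\rangle^2\lesssim\|\bar a\|^2\le\|a\|^2/k$, and $\bar a$ may be dropped. The remaining map $a\mapsto(\sqrt{q_s}\langle a_\omega,\psi_\omega\rangle)_\omega$ acts on each class separately. Since $\|Cc_i\|^2=1+\alpha+O(\varepsilon)$,
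\[
\sqrt{q_sq_{s'}}\,\langle\psi_{i,s},(M_1)_{ss'}\psi_{i,s'}\rangle=T_{ss'}+O(\varepsilon).
\]
Hence $k\,\Gamma U^*K_1U\Gamma=\Gamma(I_k\otimes T)\Gamma+O(\varepsilon)$.

The three numbers $\lambda_\nu$ are distinct. Two more applications of Fact~\ref{fact:gap} thus reduce $\widetilde U^*K\widetilde U$ to its compressions to the spaces $\mathcal V_\nu$ in \eqref{eq:spaces}. On $\mathcal V_\nu$ we obtain the compression of
\[
\lambda_\nu+\frac1k\bigl(\lambda_\nu\Delta+I_k\otimes T\bigr)+O(\varepsilon/k).
\]
Substituting \eqref{eq:Delta} proves (i).

\smallskip\noindent\emph{Item (ii).}
The operator $UU^*-U\Gamma U^*$ is the projection onto constants, and the range of $J_1$ consists of functions of mean zero. So \eqref{eq:range} gives $(1-\Pi_\cR)J_1=(1-UU^*)J_1+O(1/k)$. By Lemmas~\ref{lem:decouple} and~\ref{lem:moments},
\begin{equation}\label{eq:bulkform}
k\|(1-\Pi_\cR)J_1a\|^2=\sum_\omega q_s\Var_\omega\langle a^\circ_\omega,\psi\rangle+O(\varepsilon\|a\|^2)=\langle a^\circ,\mathbf Sa^\circ\rangle+O(\varepsilon\|a\|^2),
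\end{equation}
where $\mathbf S=\bigoplus_\omega q_sS_\omega$.

Let $\mathcal C=\one\otimes\RR^2\otimes V$ consist of the coefficients that do not depend on the class. By \eqref{eq:bessel}, $\sum_i\|(S_{i,s}-S)b\|^2\lesssim\|b\|^2$ for $b\in V$. Hence $\mathbf S-I_k\otimes D\otimes S$ has norm $O(k^{-1/2})$ on $\mathcal C$. Along $\mathcal C\oplus\mathcal C^\perp$, this gives
\[
\mathbf S=(D\otimes S)\oplus\mathbf S'+O(k^{-1/2}),
\]
where $\mathbf S'$ is the compression of $\mathbf S$ to $\mathcal C^\perp$. The map $a\mapsto a^\circ$ is the identity on $\mathcal C^\perp$, and acts on $\mathcal C$ by $I_2-\one q^\top$. Since $(I_2-\one q^\top)^\top D(I_2-\one q^\top)=D-qq^\top$, the form \eqref{eq:bulkform} is represented by
\[
\bigl((D-qq^\top)\otimes S\bigr)\oplus\mathbf S'+O(\varepsilon).
\]
Multiply the last two displays on both sides by $I_k\otimes M_1^{1/2}$, which is bounded and preserves $\mathcal C$. Let $B'$ be the operator obtained from $\mathbf S'$. By Weyl's inequality, up to $O(\varepsilon)$,
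\[
\biguplus_{i=1}^k\spec B_i\ \text{ agrees with }\ \spec B\uplus\spec B',\qquad (kh_j)_{j\ge2k}\ \text{ agrees with }\ \spec B_0\uplus\spec B' .
\]
Add $\spec B_0$ to the first pair and $\spec B$ to the second. This proves (ii).

\smallskip\noindent\emph{Item (iii).}
Each $S_\omega$ has a one-dimensional kernel, and its positive eigenvalues lie in $\{1,\eta,2\tau_s^2\}$. The eigenvalues of $M_1$ are $\asymp1$. So $\biguplus_{i=0}^k\spec B_i$ has $n+k(2n-2)$ positive terms, all $\asymp1$. The list $\spec B$ has $2n$ positive terms. By (ii), for small $\varepsilon$ at least $(2k-1)n-2k$ of the numbers $kh_j$, $j\ge2k$, are $\asymp1$. Together with the $2k-1$ outliers, they exhaust the rank allowed by Theorem~\ref{thm:kernel}.
\end{proof}

\begin{remark}[Other minima, and biases]
Replacing the entries $-1$ of the middle layers in \eqref{eq:Wstar} by arbitrary negative numbers leaves \eqref{eq:dN} unchanged. All results therefore hold on this whole family of minima.

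If every layer also has a bias, set to zero at $W^\star$, then \eqref{eq:dN} gains a constant on each cell. So $K$ gains the positive semidefinite term
\[
\tfrac1k(1-\cE)U(I_k\otimes T')U^*(1-\cE),\qquad T'=(L-1)D+\sqrt q\sqrt q^\top .
\]
Its norm is $O(1/k)$, so Theorem~\ref{thm:outliers} is unchanged. The proof of Lemma~\ref{lem:coarse} with $\chi$ replaced by $1$ gives $(1-\cE)U=U\Gamma+O(\sqrt{\kappa/k})$. Hence Theorem~\ref{thm:main}(i) and (ii) hold with $T+T'$ in place of $T$. The rank formula and item (iii) are not claimed with biases.
\end{remark}

\subsection{The symmetric reference}
\begin{corollary}\label{cor:reference}
Let $d=k$ and let $C$ be orthogonal. Up to $O(k^{-9/8})$, the outliers are $\lambda_\pm+\theta_\pm/k$, each $k-1$ times, and $\lambda_0+\theta_0/k$. Up to $O(k^{-1/8})$, the other positive eigenvalues of $kH$ are as follows, for $k\ge3$.
\begin{center}\small
\begin{tabular}{lll}
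\toprule
value & number (for each sign) & for $L=3$, $\rho=1$\\
\midrule
$b_\pm(1)$ & $k(k-2)$ & $1.71,\ 0.293$\\
$\hat\lambda_\pm$ & $k^2-3k+1$ & $0.322,\ 0.041$\\
$q_\pm\tau_\pm^2\bigl(1+(L-1)\rho^2\bigr)$ & $k$ & $1.59,\ 0.095$\\
$b_0(1)$ & $k$ & $0.400$\\
$\hat\lambda_0$ & $k-1$ & $0.049$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Here $G=I$, $\alpha=0$ and $\varepsilon=k^{-1/8}$. The space $\RR^2\otimes\operatorname{span}\{(c_i,0),(0,\hat e_i)\}$ is invariant under $M_1$ and $B_i$, and $B_i=B$ on its orthogonal complement. Put
\[
\widetilde D=\diag(q_s\tau_s^2)_s,\qquad \mathsf s=\diag(1,-1).
\]
On this four-dimensional space, $B_i$ has rank two. Its positive eigenvalues there are those of $\widetilde D(I_2+A+\mathsf sA\mathsf s)=(1+(L-1)\rho^2)\widetilde D$. These two values and two zeros replace one copy of each of the four eigenvalues of $B$. None of the values depends on $k$, so for large $k$ we can count the terms near each of them in Theorem~\ref{thm:main}(ii).
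\end{proof}
This supplies the values missing from the table of \cite{arjevani26}, and it replaces $O(1/k)$ there by $\Theta(1/k)$.

\subsection{Random centers: distributional SB}
Let the $c_i$ be independent and uniform on the sphere, and let $k\to\infty$ with $k/d\to\bar\alpha\in(0,\infty)$. All limits below are in probability. Put $t_\pm=(1\pm\sqrt{\bar\alpha})^2$ and $\varrho(t)=\sqrt{(t_+-t)(t-t_-)}/(2\pi t)$ on $[t_-,t_+]$. Define the Marchenko--Pastur laws
\[
\mathsf m=(1-1/\bar\alpha)_+\delta_0+\bar\alpha^{-1}\varrho\,dt,\qquad \mathsf m'=(1-\bar\alpha)_+\delta_0+\varrho\,dt .
\]

\begin{fact}[\cite{mp67,geman80,silverstein85}]\label{fact:mp}
Let $\widetilde C\in\RR^{k\times d}$ have independent $\mathcal N(0,1/d)$ entries. The empirical spectral laws of $\widetilde C\widetilde C^\top$ and $\widetilde C^\top\widetilde C$ converge to $\mathsf m$ and $\mathsf m'$. Their spectra converge in Hausdorff distance to the respective supports.
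\end{fact}
We obtain $C$ by normalizing the rows of $\widetilde C$, whose norms tend to $1$ uniformly. So $\|C-\widetilde C\|\to0$, and the same statements hold for $C$.

Let $\mathcal I=\operatorname{supp}\mathsf m'$ and $\mathcal B=b_+(\mathcal I)\cup b_-(\mathcal I)\cup\{\hat\lambda_+,\hat\lambda_-\}$. For $\lambda\notin\mathcal B$, define
\begin{gather*}
\mathsf d(\lambda)=\det\Bigl(I_4+\Upsilon\Bigl[\int\bigl(D-\lambda(I_2+tA)^{-1}\bigr)^{-1}\,t\,\mathsf m(dt)\ \oplus\ (\eta D-\lambda A^{-1})^{-1}\Bigr]\Bigr),\\
\Upsilon=\begin{pmatrix}\widetilde D-D&\mathsf s\widetilde D\\ \mathsf s\widetilde D&\widetilde D-\eta D\end{pmatrix}.
\end{gather*}

\begin{theorem}\label{thm:random}
With probability tending to one, $\kappa\le t_++1$, $\varepsilon\lesssim k^{-1/8}$ and $\alpha=k/d+O(k^{-1/8})$. Theorem~\ref{thm:main} then gives every eigenvalue of $H$ up to $O(k^{-9/8})$. Moreover:
\begin{enumerate}
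\item[(i)] Over the $k-1$ outliers near $\lambda_\pm$, the empirical law of $k(h_j-\lambda_\pm)$ converges to the law of $\theta_\pm+\beta_\pm(1-t)$, where $t\sim\mathsf m$ and $\theta_\pm$ is evaluated at $\bar\alpha$.
\item[(ii)] The empirical law of the positive numbers $kh_j$, $j\ge2k$, converges to
\[
\frac1{2(1+\bar\alpha)}\sum_\pm\Bigl((b_\pm)_*\mathsf m'+\bar\alpha\,\delta_{\hat\lambda_\pm}\Bigr).
\]
\item[(iii)] The set of these numbers converges in Hausdorff distance to
\[
\mathcal B\ \cup\ b_0(\mathcal I)\ \cup\ \{\hat\lambda_0\}\ \cup\ \{\lambda\in(0,\infty)\setminus\mathcal B:\ \mathsf d(\lambda)=0\}.
\]
\end{enumerate}
\end{theorem}

For $d=k$, $L=3$ and $\rho=1$, the reference values $1.71/k$ and $0.293/k$ spread over the bands $[0.84,4.36]/k$ and $[0.16,0.64]/k$. These bands contain half of the positive eigenvalues in the limit. Also, the extreme $t_j$ with $j\ge1$ tend to $0$ and $4$, which gives the widths in Table~\ref{tab:lead}.

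\begin{proof}
We first bound $\varepsilon$ by a fourth-moment argument, following El Karoui \cite{elkaroui10}. For $i\ne j$ and fixed $r$, $\EE G_{ij}^{2r}\lesssim k^{-r}$. Taking $r=6$ gives $\PP(\max_{i\ne j}|G_{ij}|>k^{-1/4})\lesssim1/k$.

Let $E_{ij}=G_{ij}^2-1/d$ for $i\ne j$, and $E_{ii}=0$. Given $c_i$, the entries of row $i$ are independent and centered. So each row sum has fourth moment $O(k^{-2})$. For distinct $i,j,l$,
\[
\EE[E_{ij}E_{jl}\mid c_i,c_l]=\frac{2}{d(d+2)}E_{il}.
\]
Terms of $\operatorname{tr}E^4$ with four distinct indices therefore have mean $O(k^{-6})$. The other $O(k^3)$ terms have mean $O(k^{-4})$. Thus $\EE\operatorname{tr}E^4\lesssim1/k$. By Markov's inequality, with probability $1-O(k^{-1/2})$, both $\|E\|$ and the absolute values of all row sums are at most $k^{-1/8}$. Since $G\circ G-I=E+(\one\one^\top-I)/d$, the claims about $\alpha$ and $\varepsilon$ follow.

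Item (i) follows from Theorem~\ref{thm:main}(i), Fact~\ref{fact:mp} and interlacing. For (ii), the lists $\spec B$ and $\spec B_0$ have only $O(k)$ positive terms, and $\rank(B_i-B)\le4$. By Theorem~\ref{thm:main}(ii) and (iii), the limit is therefore that of the spectral law of $B$, which is read from \eqref{eq:specB}.

For (iii), the operator $(q_+S_{i,+}\oplus q_-S_{i,-})-D\otimes S$ is supported on $\RR^2\otimes\operatorname{span}\{(c_i,0),(0,\hat e_i)\}$, where its matrix is $\Upsilon$. Also
\[
M_1^{1/2}(B-\lambda)^{-1}M_1^{1/2}=(D\otimes S-\lambda M_1^{-1})^{-1}.
\]
By Sylvester's identity, $\det(B_i-\lambda)/\det(B-\lambda)$ is thus given by the formula for $\mathsf d(\lambda)$, with $t\,\mathsf m(dt)$ replaced by the spectral measure of $C^\top C$ at $c_i$.

The $r$th moment of that measure is $(G^{r+1})_{ii}$. It converges to $\int t^{r+1}\,d\mathsf m$ uniformly in $i$. To see this, replace $G$ by $\widetilde C\widetilde C^\top$ and condition on the eigenvalues. Each diagonal entry of a power is then a quadratic form in a uniform unit vector, so concentration on the sphere and a union bound apply.

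The determinant ratios therefore converge to $\mathsf d$ locally uniformly on the connected set $\mathbb C\setminus\mathcal B$, uniformly in $i$. Since $\mathsf d(\infty)=1$, Hurwitz's theorem shows that the eigenvalues of $B_1,\dots,B_k$ away from $\mathcal B$ converge to the zeros of $\mathsf d$. The spectrum of $B_0$ is given by \eqref{eq:specB}.

By Theorem~\ref{thm:main}, each positive $kh_j$ with $j\ge2k$ is close to a positive eigenvalue of some $B_i$, $0\le i\le k$. Conversely, such an eigenvalue at a fixed distance from $\mathcal B$ cannot be matched to $\spec B$, so it is close to some $kh_j$. Points of $\mathcal B$ are approximated because of (ii).
\end{proof}

\section{Further Concepts and Proofs}\label{sec:proofs}
\subsection{Gaussian estimates}
\begin{fact}[\cite{pisier86}]\label{fact:poincare}
For $1\le p<\infty$ and integrable, locally Lipschitz $f$, we have $\|f-\EE_\gamma f\|_p\le C_p\bigl\|\,\|\nabla f\|\,\bigr\|_p$, where $C_p$ does not depend on the dimension.
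\end{fact}
We use this for finitely many values of $p$. We have $\|\nabla\chi\|^2\le\kappa/(m^2k)$ and $\|\nabla Z\|^2\le\rho^2\kappa k^{-2}\sum_ie^{2\rho z_i-\rho^2}$. Jensen's inequality gives $Z^{-p}\le k^{-1}\sum_ie^{-p(\rho z_i-\rho^2/2)}$. Hence, for $(u,w)\in V$,
\begin{equation}\label{eq:conc}
\|\chi-1\|_p+\|Z-1\|_p\lesssim\sqrt{\kappa/k},\qquad \|1/Z\|_p\lesssim1,\qquad \|\langle(u,w),\psi\rangle\|_p\lesssim\|u\|+\sqrt\kappa\,\|w\| .
\end{equation}
The density $\ell_\omega/q_s$ has bounded moments, so by Cauchy--Schwarz
\begin{equation}\label{eq:transfer}
\EE_\omega f^2\lesssim\|f\|_4^2 .
\end{equation}

Let $\mathsf H_r$ be the orthonormal Hermite polynomials. They satisfy $\EE_\gamma\mathsf H_r(z_i)\mathsf H_{r'}(z_j)=\delta_{rr'}G_{ij}^r$. By the Schur product theorem, $(\kappa I-G)\circ G^{\circ(r-1)}\succeq0$, so $\|G^{\circ r}\|\le\kappa$ for $r\ge1$. Therefore, for any square-integrable function $f$ of one variable,
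\begin{equation}\label{eq:var}
\Var_\gamma\Bigl(\sum_iw_if(z_i)\Bigr)\le\kappa\|w\|^2\,\Var_\gamma f(z_1).
\end{equation}
The Hermite expansion of $|t|-m$ contains only even degrees and begins with $\frac m{\sqrt2}\mathsf H_2$. Also $\EE\mathsf H_2(\zeta_s)=\rho\mu_s/\sqrt2$. Pairing this expansion with that of $\ell_s/q_s$, and bounding the tail by Cauchy--Schwarz, gives
\begin{equation}\label{eq:absmean}
\EE_\omega|z_j|-m=\tfrac12m\rho\mu_s\,G_{ij}^2+O(G_{ij}^4).
\end{equation}
Finally, $\sum_jG_{ij}^2=\|Cc_i\|^2\le\kappa$.

\subsection{Proof of Lemma~\ref{lem:coarse}}
For $a_\omega=(u_\omega,w_\omega)\in V$, the bounds \eqref{eq:conc} and \eqref{eq:transfer} give
\[
\|J_1a\|^2\le\|f_a\|^2\lesssim\frac1k\sum_\omega\bigl(\|u_\omega\|^2+\kappa\|w_\omega\|^2\bigr).
\]
The operator $M_1$ is block diagonal, with norm $O(\kappa)$ on the $u$-coordinates and $O(1)$ on the $w$-coordinates. This bounds both $J_1$ and $K_1$.

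Let $\bt\perp\iota$ be a unit vector, and put $\Xi=\sum_\omega\bt_\omega\xi_\omega/\sqrt{q_s}$. By \eqref{eq:cond}, $\cE U\bt=\Xi/(\sqrt kZ)$. Since $\|F\bt\|^2=\|\chi U\bt\|^2-\|\chi\,\cE U\bt\|^2$,
\begin{equation}\label{eq:DeltaExact}
\langle\bt,\Delta\bt\rangle=\sum_\omega\bt_\omega^2\,k\,\EE_\omega[\chi^2-1]-\EE_\gamma\bigl[\chi^2\Xi^2/Z\bigr].
\end{equation}
By \eqref{eq:absmean}, $|\EE_\omega[\chi-1]|\lesssim\kappa/k$. By \eqref{eq:conc} and \eqref{eq:transfer}, $\EE_\omega(\chi-1)^2\lesssim\kappa/k$. So the sum in \eqref{eq:DeltaExact} is $O(\kappa)$.

For the second term, put $\delta=\kappa/k\le1$ and $y=\chi^2/Z-1$. Then $\|y\|_8\lesssim\delta^{1/2}$ by \eqref{eq:conc}. We have $\|\Xi\|_2^2\lesssim\kappa$ by \eqref{eq:var}, and $\|\Xi\|_4^2\lesssim k$ by the triangle inequality. Since $|y|\le\delta^{1/4}+\delta^{-3/4}y^4$,
\begin{equation}\label{eq:dropZ}
\EE_\gamma\bigl[|y|\,\Xi^2\bigr]\le\delta^{1/4}\|\Xi\|_2^2+\delta^{-3/4}\|y\|_8^4\|\Xi\|_4^2\lesssim\kappa\,\delta^{1/4}.
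\end{equation}
So the second term is $O(\kappa)$ as well, and $\|\Delta\|\lesssim\kappa$. Finally, $F\bt-U\bt=(\chi-1)U\bt-\chi\,\cE U\bt$. The estimates above show that both terms have squared norm $O(\kappa/k)$. \qed

\subsection{Proof of Lemma~\ref{lem:decouple}}
Since $J_1a=J_1a^\circ$, we may assume that $\bar a=0$ and $\|a\|=1$. Put $b=\EE f_a$, so that $b^2\le\|f_a\|^2\lesssim1/k$. We must show that $\|\cE f_a-b\|^2\lesssim k^{-5/4}$. By \eqref{eq:cond} and $\bar a=0$,
\[
\cE f_a=\frac{\Psi}{kZ},\qquad \Psi=\sum_\omega\xi_\omega\langle a_\omega,\psi\rangle,\qquad \EE_\gamma\Psi=kb .
\]

We first bound the variance of $\Psi$. The function $\ell_s$ jumps at zero, so we smooth it. For $0<\delta\le1$, put $\tilde\ell_s(t)=\ell_s(t)\min(1,|t|/\delta)$ and $\tilde\xi_\omega=\tilde\ell_s(z_i)-\EE_\gamma\tilde\ell_s(z_i)$. Then
\[
\|\xi_\omega-\tilde\xi_\omega\|_4\lesssim\delta^{1/4},\qquad \|\tilde\ell_s'(z_i)\|_4\lesssim\delta^{-3/4}.
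\]
Define $\widetilde\Psi$ as $\Psi$, with $\tilde\xi$ in place of $\xi$. By H\"older's inequality and \eqref{eq:conc},
\[
\|\Psi-\widetilde\Psi\|_2\lesssim\delta^{1/4}\sum_\omega\|a_\omega\|\lesssim\delta^{1/4}\sqrt k .
\]
The Jacobian $d\psi$ has norm at most $\sqrt{1+\kappa}$, and
\[
\nabla\widetilde\Psi=\sum_\omega\tilde\ell_s'(z_i)\langle a_\omega,\psi\rangle\,c_i+(d\psi)^\top\sum_\omega\tilde\xi_\omega a_\omega .
\]
The first sum has squared norm at most $2\kappa\sum_\omega\tilde\ell_s'(z_i)^2\langle a_\omega,\psi\rangle^2$, whose mean is $O(\delta^{-3/2})$. The second term has mean square $O(1)$, by \eqref{eq:var} applied to each coordinate. Fact~\ref{fact:poincare}, with the choice $\delta=k^{-1/2}$, now gives
\[
\Var_\gamma\Psi\lesssim\delta^{1/2}k+\delta^{-3/2}\lesssim k^{3/4}.
\]

On the event $Z\ge\frac12$, this yields
\[
\EE\bigl[(\cE f_a-b)^2\,1_{Z\ge1/2}\bigr]\le2\,\EE_\gamma(\Psi/k-bZ)^2\le4k^{-2}\Var_\gamma\Psi+4b^2\Var_\gamma Z\lesssim k^{-5/4}.
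\]
By Chebyshev's inequality, $\gamma(Z<\frac12)\lesssim1/k$. The conditional Jensen inequality and H\"older's inequality then give
\[
\EE\bigl[(\cE f_a-b)^2\,1_{Z<1/2}\bigr]\le\frac1k\sum_\omega\|\ell_\omega\|_4\,\|\langle a_\omega,\psi\rangle-b\|_8^2\;\gamma(Z<\tfrac12)^{1/2}\lesssim k^{-3/2}.
\]
Adding the two bounds completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}
Let $\vartheta=\max_{i\ne j}|G_{ij}|$, so that $\vartheta\le\sqrt\vartheta\le\varepsilon$. Bounding the norm by the largest absolute row sum gives
\begin{equation}\label{eq:powers}
\|G^{\circ r}-I\|\le\kappa\vartheta\qquad(r\ge3).
\end{equation}

\paragraph{Means.}
We have $\EE_\omega X=\mu_sc_i$ and $\EE_\omega|z_i|=|\mu_s|$. By \eqref{eq:absmean}, $\sum_{j\ne i}(\EE_\omega|z_j|-m)^2\lesssim\vartheta^2$. This gives $\EE_\omega\psi$. Summing \eqref{eq:absmean} over $j\ne i$ also gives
\begin{equation}\label{eq:chimean}
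k\,\EE_\omega[\chi-1]=\frac{|\mu_s|}{m}-1+\frac{\alpha\rho\mu_s}{2}+O(\varepsilon).
\end{equation}

\paragraph{Covariances.}
Write a unit vector of $\RR^{d+k}$ as $b=(u+u_0c_i,\,w+w_0e_i)$, with $u\perp c_i$ and $w\perp e_i$. On cell $\omega$,
\[
\langle b,\phi\rangle=(u_0+sw_0)z_i+f,\qquad f=\langle u,x\rangle+\langle w,|z|\rangle .
\]
The derivative of $f$ along $c_i$ is $\sum_{j\ne i}w_jG_{ij}\sgn z_j$. It is bounded by $\sqrt\kappa$, and by \eqref{eq:var} its $L^2$ norm is at most $\sqrt\kappa\,\vartheta$. Its $L^4$ norm is therefore $O(\sqrt\vartheta)$.

Let $\bar f$ be the $\gamma$-average of $f$ along lines parallel to $c_i$. Fact~\ref{fact:poincare}, applied on each line, gives $\|f-\bar f\|_4\lesssim\varepsilon$. By \eqref{eq:transfer}, also $\EE_\omega(f-\bar f)^2\lesssim\varepsilon^2$. Given $\hY=\omega$, the variable $\bar f$ is independent of $z_i$ and has the same law as under $\gamma$. Hence
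\[
\Var_\omega\langle b,\phi\rangle=\tau_s^2(u_0+sw_0)^2+\Var_\gamma f+O(\varepsilon).
\]
Under $\gamma$, the vectors $x$ and $|z|$ are uncorrelated by parity. The Hermite expansion, \eqref{eq:eps} and \eqref{eq:powers} give $\Cov_\gamma|z|=\eta I+\frac{\alpha}{\pi k}\one\one^\top+O(\varepsilon)$. Thus
\[
\Var_\omega\langle b,\phi\rangle=\tau_s^2(u_0+sw_0)^2+\|u\|^2+\eta\|w\|^2+\frac{\alpha}{\pi k}\langle\one,w\rangle^2+O(\varepsilon).
\]
If $b\in V$, then $\langle\one,w\rangle=-w_0$ and $\langle b,(0,\hat e_i)\rangle=w_0+O(1/k)$. The right side is then $\langle b,S_\omega b\rangle+O(\varepsilon)$, as claimed.

Taking instead $b=\phi_0$ gives $m^2k\Var_\omega\chi=\eta+\alpha/\pi+O(\varepsilon)$. Together with \eqref{eq:chimean}, this shows that $k\,\EE_\omega[\chi^2-1]=R_{ss}+O(\varepsilon)$.

\paragraph{The matrix $\Delta$.}
By \eqref{eq:DeltaExact} and \eqref{eq:dropZ}, it remains to compute $\EE_\gamma\Xi^2$. Let $g_r=(\sqrt{q_s}\,\EE\mathsf H_r(\zeta_s))_s$ be the Hermite coefficients of the two functions $\ell_s/\sqrt{q_s}$. Then $\EE_\gamma\Xi^2$ is the quadratic form of $\sum_{r\ge1}G^{\circ r}\otimes g_rg_r^\top$ at $\bt$. We have $g_1=g$ and $g_2=\rho g/\sqrt2$. Parseval's identity gives $\sum_{r\ge1}g_rg_r^\top=Q$, because $\ell_+\ell_-=0$ and $\EE_\gamma\ell_\omega^2=e^{\rho^2}\Phi(2s\rho)$. By \eqref{eq:eps} and \eqref{eq:powers},
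\[
\sum_{r\ge1}G^{\circ r}\otimes g_rg_r^\top=I_k\otimes Q+\Bigl(G-I+\frac{\alpha\rho^2}{2k}\one\one^\top\Bigr)\otimes gg^\top+O(\varepsilon).
\]
This proves \eqref{eq:Delta}. \qed

\section{Concluding Remarks}
The three parts of the reference spectrum respond differently to SB. The kernel dimension is unchanged for generic centers. The outliers keep their number and limits as long as $\|G\|=o(k)$. For incoherent centers, their fine structure reproduces the spectrum of the centered Gram matrix. The bulk keeps its scale, but its limiting law changes.

The results concern the Hessian of the expected loss at the minima \eqref{eq:Wstar} and the family described in Section~\ref{sec:spectra}. They do not identify the minimum selected by training. The radius $\rho$ is fixed, so the regime in which the classes separate as $k$ grows is not covered. We have not tracked the constants or optimized the exponent $1/8$, and we do not prove that the split outliers are simple at finite $k$.

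\end{document}
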